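\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
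\numberwithin{equation}{section}

\title{On the optimal convergence constant of the\\ discretized randomized SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized SVD of a Hilbert--Schmidt operator is computed in practice from a discretization. Kressner, Persson and Uschmajew bounded the resulting error and proved that the output approaches an infinite-dimensional randomized SVD in the Wasserstein distance, at the rate of the discretization error. For $r$ samples, their constant grows like the reciprocal of the $(r+2)$-nd singular value. In this work, we determine the optimal constant $C$ for every operator of infinite rank. Up to absolute factors, $1+C$ equals $\sqrt r\log(1+\nu^{-1/2})$, where $\nu$ is an explicit function of $r$ and the singular values. The constant is therefore bounded for algebraically decaying singular values, and it is of order $\sqrt r$ for geometrically decaying ones, where the earlier constant is exponential in $r$. Our analysis also turns the error bound for the discretized method into a two-sided, almost sure comparison with the infinite-dimensional method. For the Nystr\"om approximation, we obtain convergence in the trace norm with a constant that is optimal in the same sense.

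\textbf{MSC Classes.} 65F55, 68W20, 60B20
\end{abstract}

\section{Introduction}

The randomized SVD~\cite{HMT} approximates a matrix by projecting its columns onto the span of $r=k+p$ random linear combinations of them, where $k$ is a target rank and $p$ an oversampling parameter. Boull\'e and Townsend~\cite{BT} carried the method over to a Hilbert--Schmidt operator $\cA:H_1\to H_2$ by applying $\cA$ to samples of a Gaussian process. Kressner, Persson and Uschmajew~\cite{KPU} then gave an isotropic version. It draws the $r$ columns of a sketch $Y$ independently from $\mathcal N(0,\cA\cA^*)$ and returns
\[
 \hA=P_Y\cA ,
\]
where $P_Y$ is the orthogonal projector onto $\range(Y)$.

The central results of~\cite{KPU} relate $\hA$ to what is actually computed. Let $\cA_{m,n}$ be the compression of $\cA$ to subspaces of dimensions $m$ and $n$, and let $\hA_{m,n}$ be its randomized SVD. Write $\|\cdot\|$ for the Hilbert--Schmidt norm, $\sigma_i$ for the singular values of $\cA$, and $\eps=\|\cA-\cA_{m,n}\|$. For $k,p\ge2$, Theorem~4 in~\cite{KPU} gives
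\begin{equation}\label{eq:olderror}
 \E\|\cA-\hA_{m,n}\|^2\le \eps^2+\Big(1+\frac{k}{p-1}\Big)\sum_{i>k}\sigma_i^2 ,
\end{equation}
along with a tail bound for $p\ge4$. If $\rank\cA\ge r+2$, Theorem~6 in~\cite{KPU} gives
\begin{equation}\label{eq:oldconv}
 \inf\E\|\hA-\hA_{m,n}\|\le C\eps ,
\end{equation}
with the infimum taken over couplings of the two sketches.

The proof of~\eqref{eq:oldconv} yields a constant of order $r\|\cA\|/\sigma_{r+2}$ once $m,n$ are large enough. This constant is largest for the operators that are best suited to low-rank approximation. The bound~\eqref{eq:olderror} has moderate constants, but it compares the error of $\hA_{m,n}$ with a worst-case estimate and not with the error of $\hA$. It is thus not clear from these results how closely the two methods agree for a given operator. The purpose of this paper is to answer this question.

Two later works bear on~\eqref{eq:olderror}. Epperly and Webber~\cite{EW} found the exact worst-case error of the randomized SVD for matrices of a given rank. Their result shows that the factor $1+k/(p-1)$ cannot be lowered uniformly in the rank. Lynch-Davies and Webb~\cite{LW} extended the infinite-dimensional method to sub-Gaussian sketches. They treat truncation by a one-sided estimate of the same type as~\eqref{eq:olderror}; see~\cite[Sec.~2.3]{LW}. We are not aware of an improvement of~\eqref{eq:oldconv}. Related perturbation results for matrices concern the size of the approximation error~\cite{DI} or the recovery of a low-rank signal from noise~\cite{Romanov,ZT}.

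\subsection{Contribution and outline}

Let $t>0$ solve the first of the following equations, and define $\nu$ and $L$ by the other two:
\begin{equation}\label{eq:L}
 \sum_i\frac{\sigma_i^2t}{1+\sigma_i^2t}=r,\qquad
 \nu=\sum_i\frac{\sigma_i^2t}{(1+\sigma_i^2t)^2},\qquad
 L=\sqrt r\,\log\big(1+\nu^{-1/2}\big).
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote relations that hold up to absolute positive factors. Our results are the following.
\begin{enumerate}
\item[(i)] In Section~\ref{sec:pert}, we show that a perturbation of $\cA$ of any size $\eps$ changes $\hA$ by $\lesssim L\eps$ in expectation (Theorem~\ref{thm:X} and Corollary~\ref{cor:general}). This also covers discretizations that are not compressions.
\item[(ii)] In Section~\ref{sec:fd}, we couple the two methods so that
\[
 \|\cA-\hA_{m,n}\|^2=\eps^2+\|\cA-\hA\|^2-\Delta^2\quad\text{almost surely},\qquad \Delta\ge0,\quad \E\Delta\lesssim L\eps
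\]
(Theorem~\ref{thm:error}). This strengthens~\eqref{eq:olderror} and its tail bound, and it adds a lower bound.
\item[(iii)] Our main result is that~\eqref{eq:oldconv} holds for all $m,n$ with $C\lesssim L$ (Theorem~\ref{thm:conv}), and that the best constant satisfies $1+C\asymp L$ for \emph{every} operator of infinite rank (Theorem~\ref{thm:opt}). We also characterize the best constant for the Wasserstein-$2$ distance, and we prove a tail bound that holds uniformly in the spectrum.
\item[(iv)] In Section~\ref{sec:nys}, we treat the Nystr\"om approximation in the trace norm.
\item[(v)] Section~\ref{sec:ex} evaluates $L$ for typical decay rates.
\end{enumerate}

\section{Preliminaries}

This section fixes the notation and collects elementary facts about the spectrum of $\cA$ and about Gaussian sketches.

\subsection{Hilbert--Schmidt operators and spectral quantities}

The Hilbert spaces $H_1,H_2$ are real, separable and infinite-dimensional. We use $\|\cdot\|$ both for the norm of a vector and for the Hilbert--Schmidt norm. The operator and trace norms are $\|\cdot\|_\op$ and $\|\cdot\|_\Tr$, and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$ for a scalar random variable $Z$. A quasi-matrix with $\ell$ columns is a linear map from $\R^\ell$ to a Hilbert space, and $\dagger$ denotes the pseudoinverse. As in~\eqref{eq:oldconv}, we assume throughout that
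\[
 r\ge1,\qquad r+2\le\rank\cA\le\infty ;
\]
smaller ranks are discussed in Remark~\ref{rem:rank}.

Put $\lambda_i=\sigma_i^2$, in decreasing order. We complete the right singular vectors to an orthonormal basis $\{v_i\}_i$ of $H_1$ and set $\lambda_i=0$ for the added vectors. For $t>0$, let
\[
 x_i(t)=\frac{\lambda_it}{1+\lambda_it},\qquad d(t)=\sum_ix_i(t).
\]
The function $d$ increases from $0$ to $\rank\cA$. For $0<s<\rank\cA$, define $t_s$ and $\nu(s)$ by
\[
 d(t_s)=s,\qquad \nu(s)=\sum_ix_i(t_s)\big(1-x_i(t_s)\big).
\]
Then $\nu=\nu(r)$ and $0<\nu<\min\{r,\rank\cA-r\}$. Besides $L$, we will use
\[
 L_0=\sqrt{r/(1+\nu)},\qquad 2^{-1/2}\le L_0\le\sqrt r .
\]

\begin{lemma}\label{lem:nu}
We have $|\nu'(s)|\le1$, and $|\log(t_s/t_r)|\le1$ whenever $|s-r|\le\nu/2$. For every integer $j$ with $1\le j<\rank\cA$,
\begin{equation}\label{eq:tratio}
 \log(t_{j+1/2}/t_{j-1/2})\asymp\log\big(1+1/\nu(j)\big).
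\end{equation}
\end{lemma}
\begin{proof}
The derivative of $x_i$ with respect to $\log t$ is $x_i(1-x_i)$. Hence $(\log t_s)'=1/\nu(s)$ and $\nu'(s)=\sum_ix_i(1-x_i)(1-2x_i)/\nu(s)\in[-1,1]$. This proves the first two claims. Moreover, $\nu(s)\ge\frac12\sum_i\min\{x_i,1-x_i\}\ge\frac12\dist(s,\mathbb Z)$. For $|s-j|\le1/2$, this and $|\nu'|\le1$ give
\[
 \tfrac15\big(\nu(j)+|s-j|\big)\le\nu(s)\le\nu(j)+|s-j| .
\]
Integrating $1/\nu(s)$ yields~\eqref{eq:tratio}.
\end{proof}

\subsection{Gaussian sketches}\label{sec:gauss}

Let $Z$ be a centered Gaussian element of a Hilbert space with $\E\|Z\|^2=1$, and let $g\sim\mathcal N(0,1)$. Then
\begin{gather}
 \E\|Z\|\ge\sqrt{2/\pi},\qquad \E\|Z\|^4\le3,\qquad \PP(\|Z\|^2\ge1/2)\ge1/12,\label{eq:G1}\\
 \E\log g^2\le\E\log\|Z\|^2\le0,\qquad \PP(\|Z\|^2\le b)\le\sqrt{eb}\quad(b>0).\label{eq:G2}
\end{gather}
Indeed, $\|Z\|^2$ is a convex combination $\sum_jc_jg_j^2$ of independent copies of $g^2$. The bounds on expectations follow from Jensen's inequality, and the first probability bound follows from the Paley--Zygmund inequality. The last bound follows from $\E e^{-\|Z\|^2/(2b)}=\prod_j(1+c_j/b)^{-1/2}\le\sqrt b$.

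We realize all sketches on one probability space. Let $\omega_{ij}$ be i.i.d.\ standard normal variables. When $\ell$ columns are in use, we write $\omega_i=(\omega_{i1},\dots,\omega_{i\ell})^*$. For a Hilbert--Schmidt operator $\cE:H_1\to H_2$, the series
\[
 \cE\Omega_\ell:=\sum_i(\cE v_i)\,\omega_i^*
\]
converges almost surely to a quasi-matrix with independent $\mathcal N(0,\cE\cE^*)$ columns. For $\ell\le r+1$, let $Y_\ell=\cA\Omega_\ell=[y_1,\dots,y_\ell]$ and $P_\ell=P_{Y_\ell}$, with $P_0=0$. Define
\[
 G_\ell=Y_\ell^*Y_\ell=\sum_i\lambda_i\omega_i\omega_i^*,\qquad
 \tau_\ell=\tr G_\ell^{-1},\qquad
 S_\ell=\|(\Id-P_{\ell-1})y_\ell\|^2=\frac1{(G_\ell^{-1})_{\ell\ell}} .
\]
By the rank assumption, $G_\ell$ is almost surely positive definite, and it remains so if one term is removed from the sum. We abbreviate
\[
 \Omega=\Omega_r,\quad Y=Y_r,\quad P=P_r,\quad S=S_{r+1},\quad \hA=P\cA,\quad \cR=\cA-\hA .
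\]

Let $\beta=Y^\dagger y_{r+1}$ and $z=(-\beta^*,1)^*\in\R^{r+1}$. The vector $z$ minimizes $z^*G_{r+1}z$ among vectors with last entry one, and the minimum is $S$. Block inversion gives
\begin{equation}\label{eq:block}
 G_{r+1}^{-1}=\begin{bmatrix}G_r^{-1}&0\\0&0\end{bmatrix}+\frac{zz^*}{S},\qquad
 \tau_{r+1}=\tau_r+\frac{\|z\|^2}{S}.
\end{equation}

We will often use \emph{rotation invariance}, by which we mean the following. Multiplying all $\omega_i$ by one independent Haar orthogonal matrix preserves their joint law. It leaves $\cE\Omega_\ell Y_\ell^\dagger$ and the eigenvalues of $G_\ell$ unchanged. It turns $1/S_\ell$ into $\theta^*G_\ell^{-1}\theta$, where $\theta$ is an independent uniformly distributed unit vector. For $\ell=r+1$, it turns $\|z\|^2$ into $\theta^*G_\ell^{-2}\theta/(\theta^*G_\ell^{-1}\theta)^2$. In particular, for an independent $h\sim\mathcal N(0,I_\ell)$,
\begin{equation}\label{eq:xi}
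 \xi_\ell:=h^*G_\ell^{-1}h\quad\text{has the law of}\quad \|h\|^2/S_\ell .
\end{equation}
Two estimates that rest on the law of $\xi_\ell$ are proved in Appendix~\ref{app}.

\section{Perturbation of the randomized SVD in Hilbert spaces}\label{sec:pert}

We will see that the sensitivity of $\hA$ is governed by
\[
 \gamma_q=\big(\E\|Y^\dagger\cA\|^q\big)^{1/q},\qquad q\in\{1,2\}.
\]
Given $Y$, the vector $\beta$ is Gaussian with second moment $\|Y^\dagger\cA\|^2$. Hence $\E\|\beta\|^2=\gamma_2^2$ and $\sqrt{2/\pi}\,\gamma_1\le\E\|\beta\|\le\gamma_1$.

In statistics, $\gamma_2^2$ is known as the variance of minimum-norm interpolation~\cite{BLLT,HMRT}. Under assumptions on the spectrum, it is approximated by $r/\nu-1$; see~\cite{CM,HMRT}. The parameter $t_r$ also appears in the analysis of Gaussian projections in~\cite{DLLM}. We need estimates for all spectra and for $q=1$, and we prove them directly.

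\subsection{A structural bound}

For a Hilbert--Schmidt operator $\cE:H_1\to H_2$, define the random variable
\begin{equation}\label{eq:X}
 X(\cE)=\big(\|K\cA\|^2+\|K\|^2\|\cR\|_\op^2\big)^{1/2},\qquad K=\cE\Omega Y^\dagger .
\end{equation}
The next lemma uses a classical splitting of the difference of two projectors; see, e.g.,~\cite{Stewart}. The argument in~\cite{KPU} estimates this difference first and multiplies by $\|\cA\|$ afterwards. We apply the splitting to $\cA$ before taking norms, so that the large factor $\|K\|$ only multiplies the small residual $\cR$.

\begin{lemma}\label{lem:struct}
Let $P'$ be the orthogonal projector onto the range of $Y'=(\cA-\cE)\Omega$. Almost surely,
\[
 \|(P-P')\cA\|^2=\|(\Id-P')\hA\|^2+\|P'\cR\|^2\le X(\cE)^2 .
\]
\end{lemma}
\begin{proof}
The two terms in $(P-P')\cA=(\Id-P')\hA-P'\cR$ have orthogonal ranges, which gives the equality. From $P=Y'Y^\dagger+K$ we get $(\Id-P')P=(\Id-P')K$, and so $\|(\Id-P')\hA\|\le\|K\cA\|$. Furthermore,
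\[
 \|P'(\Id-P)\|^2=\rank P'-\tr(P'P)\le r-\tr(P'P)=\|(\Id-P')P\|^2\le\|K\|^2 .
\]
Since $\cR=(\Id-P)\cR$, it follows that $\|P'\cR\|\le\|K\|\|\cR\|_\op$.
\end{proof}

\subsection{Stochastic analysis}

The factors $\cE\Omega$ and $Y^\dagger$ in~\eqref{eq:X} are dependent. The following lemma shows that, for suitable weights, we can estimate as if they were independent.

\begin{lemma}\label{lem:decouple}
Let $K_+=\cE\Omega_{r+1}Y_{r+1}^\dagger$, $\tau=\tau_{r+1}$, and $\varphi=S^a\tau^{a-1}$ with $a\in[0,1]$. Then
\[
 \E\big[\|K_+\|^2\varphi\big]\le\|\cE\|^2\,\E[\tau\varphi].
\]
\end{lemma}
\begin{proof}
Write $G=G_{r+1}$ and $M=G^{-1}$. By Fatou's lemma, we may assume that only finitely many $\cE v_i$ are nonzero. We have $\|K_+\|^2=\sum_{i,j}\langle\cE v_i,\cE v_j\rangle\,\omega_i^*M\omega_j$. Changing the signs of the $\omega_i$ does not change $G$, and averaging over the signs removes the terms with $i\ne j$. It therefore suffices to prove $\E[\omega_i^*M\omega_i\,\varphi]\le\E[\tau\varphi]$ for each $i$.

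Fix $i$, drop it from the notation, and condition on all other $\omega_j$. Both $S$ and $1/\tau$ are increasing functions of $G$ in the semidefinite order, and both are homogeneous of degree one. The same is then true of $\varphi$. Its gradient $\Phi$ with respect to $G$ thus satisfies $\Phi\succeq0$ and $\tr(\Phi G)=\varphi$, which implies $\Phi\preceq\varphi M$. With $b=\lambda\omega^*M\omega$, differentiation gives
\[
 \operatorname{div}_\omega(\varphi M\omega)=\varphi\big(\tau-b\tau-\lambda\|M\omega\|^2\big)+2\lambda\,\omega^*M\Phi\omega .
\]
By the Cauchy--Schwarz inequality for $\Phi$ and by $M\preceq\tau I$,
\[
 2\lambda\,\omega^*M\Phi\omega\le2\varphi\big(b\,\lambda\omega^*M^3\omega\big)^{1/2}
 \le2\varphi\big(b\tau\cdot\lambda\|M\omega\|^2\big)^{1/2}\le\varphi\big(b\tau+\lambda\|M\omega\|^2\big).
\]
So the divergence is at most $\tau\varphi$. Because $G-\lambda\omega\omega^*$ is a fixed positive definite matrix, the field $\varphi M\omega$ is smooth, and it and its derivatives grow at most polynomially. Gaussian integration by parts completes the proof.
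\end{proof}

This leads to a first bound on $X(\cE)$, which will turn out to be sharp when $\nu$ is bounded. Set
\[
 J_q=\big\|(\tau_{r+1}S)^{1/2}\big\|_{L^q}.
\]

\begin{lemma}\label{lem:small}
For $q\in\{1,2\}$ and $u>0$, we have $J_q^q\le(r+1)^{q/2}+q\gamma_q^q$ and
\[
 \|X(\cE)\|_{L^q}\lesssim(\sqrt r+\gamma_q)\|\cE\|,\qquad \PP\big(X(\cE)>u\|\cE\|\big)\lesssim\sqrt r/u .
\]
\end{lemma}
\begin{proof}
Let $M$, $\tau$ and $K_+$ be as above. On the unit sphere of $\R^{r+1}$, put $a=\theta^*M\theta$ and $b=\theta^*M^2\theta/a^2-1$. The spherical Laplacian of $a$ is $2\tau-2(r+1)a$, and its spherical gradient has squared norm $4a^2b$. Integrating the Laplacian by parts against $\tau^{q/2-1}a^{-q/2}$ gives
\[
 \E_\theta(\tau/a)^{q/2}=(r+1)\,\E_\theta(a/\tau)^{1-q/2}+q\,\E_\theta\big[(a/\tau)^{1-q/2}b\big]\le(r+1)^{q/2}+q\,\E_\theta b^{q/2}.
\]
Here we used $\E_\theta a=\tau/(r+1)$ and $b\le\tau/a$. By rotation invariance, $\tau/a$ has the law of $\tau S$ and $b$ has the law of $\|\beta\|^2$. This proves the bound on $J_q$.

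Now let $\|\cE\|=1$. By~\eqref{eq:block},
\[
 V^2:=S\|K_+\|^2=\|K\|^2\|(\Id-P)y_{r+1}\|^2+\|\cE\Omega_{r+1}z\|^2 .
\]
Given the first $r$ columns of $\Omega_{r+1}$, the right-hand side is the squared norm of a centered Gaussian element of $H_2\times H_2$. Its conditional mean is
\[
 \widetilde X^2=\|K\|^2\|\cR\|^2+\|\cE-K\cA\|^2 ,
\]
and $X(\cE)\le1+\widetilde X$. By~\eqref{eq:G1}, we have $\|\widetilde X\|_{L^q}\lesssim\|V\|_{L^q}$ and $\PP(\widetilde X>u)\le12\,\PP(V>u/\sqrt2)$. The claimed tail bound is trivial for $u\le2$, so it suffices to prove both estimates for $V$.

Lemma~\ref{lem:decouple} with $\varphi=S$ gives $\E V^2\le J_2^2$. With $\varphi=(S/\tau)^{1/2}$, it gives
\[
 \E V\le\big(\E[\|K_+\|^2\varphi]\big)^{1/2}\big(\E(\tau S)^{1/2}\big)^{1/2}\le J_1 .
\]
For the tail, write $\theta=h/\|h\|$ with $h$ standard Gaussian. The event $\|h\|^2\le2(r+1)$ is independent of $\theta$ and has probability at least $1/2$. Thus~\eqref{eq:G2} gives $\PP_\theta(a\le c\tau)\lesssim\sqrt{rc}$ for all $c>0$. By rotation invariance and Lemma~\ref{lem:decouple} with $\varphi=1/\tau$,
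\[
 \PP(V>u)\lesssim\frac{\sqrt r}{u}\,\E\frac{\|K_+\|}{\sqrt\tau}\le\frac{\sqrt r}{u}. \qedhere
\]
\end{proof}

When $\nu$ is large, the operator norm of $\cR$ is much smaller than its Hilbert--Schmidt norm. This gains a factor $\sqrt\nu$.

\begin{lemma}\label{lem:large}
If $\nu\ge22$, then $\gamma_2^2\lesssim r/\nu$ and $\E X(\cE)^2\lesssim(r/\nu)\|\cE\|^2$.
\end{lemma}
\begin{proof}
We first show that, whenever $\nu\ge20$,
\begin{equation}\label{eq:three}
 \|\xi_r\|_{L^2}\lesssim t_r,\qquad \big\|\|\cR\|_\op^2\big\|_{L^2}\lesssim\frac{r}{\nu t_r},\qquad \gamma_2^2\lesssim\frac r\nu .
\end{equation}
Apply Lemma~\ref{lem:tails} with $\ell=r$ and $a=\nu/2-1$, together with Lemma~\ref{lem:nu}. For either sign and all $u\ge0$, we obtain
\[
 \PP\big(\pm\log(\xi_r/t_r)>1+u\big)\le e^{-\nu u/5}.
\]
Hence $\E(\xi_r/t_r)^{\pm\alpha}\le2e^\alpha$ for $\alpha=\nu/10\ge2$. This proves the first bound in~\eqref{eq:three}. By~\eqref{eq:xi} and Jensen's inequality, it also gives
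\[
 \|S_r\|_{L^\alpha}\lesssim r/t_r,\qquad \|1/S_r\|_{L^2}\lesssim t_r/r .
\]
Let $\cR_-=(\Id-P_{r-1})\cA$ and $\tilde y=(\Id-P_{r-1})y_r$. Given $Y_{r-1}$, the vector $\tilde y$ has covariance $\cR_-\cR_-^*$. Therefore $S_r=\|\tilde y\|^2\ge\|\cR_-\|_\op^2\,g^2$, where $g$ is standard normal and independent of $Y_{r-1}$. Since $\|g^2\|_{L^\alpha}\gtrsim\alpha$, we get
\[
 \big\|\|\cR_-\|_\op^2\big\|_{L^\alpha}\lesssim r/(\nu t_r).
\]
The second bound follows from $\|\cR\|_\op\le\|\cR_-\|_\op$. For the third, note that the last row of $Y^\dagger$ is $\tilde y^*/S_r$ and that $\cA^*\tilde y=\cR_-^*\tilde y$. Exchangeability of the columns and the Cauchy--Schwarz inequality give
\[
 \gamma_2^2=r\,\E\frac{\|\cR_-^*\tilde y\|^2}{S_r^2}\le r\,\E\frac{\|\cR_-\|_\op^2}{S_r}\lesssim\frac r\nu .
\]

Now let $\nu\ge22$. We use a leave-one-out argument, as is common in this context~\cite{BLLT}. A superscript $(i)$ indicates that $\lambda_i$ has been replaced by zero. From $d-1\le d^{(i)}\le d$ we see that $t_r^{(i)}=t_s$ for some $s\in[r,r+1]$. Lemma~\ref{lem:nu} then gives $t_r^{(i)}\le et_r$ and $\nu^{(i)}\ge\nu-5/4\ge20$. So~\eqref{eq:three} applies to the modified spectrum.

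We have $\omega_i^*G_r^{-1}\omega_i\le\omega_i^*(G_r^{(i)})^{-1}\omega_i$, and the right-hand side has the law of $\xi_r^{(i)}$. Recall that $\E\|\sum_i\pm f_i\|^4\le3(\sum_i\|f_i\|^2)^2$ for independent random signs and vectors $f_i$ in a Hilbert space. Averaging over signs as in Lemma~\ref{lem:decouple}, with $f_i=(\cE v_i)\omega_i^*G_r^{-1/2}$, we find
\[
 \big\|\|K\|^2\big\|_{L^2}\le\sqrt3\sum_i\|\cE v_i\|^2\,\|\xi_r^{(i)}\|_{L^2}\lesssim t_r\|\cE\|^2 .
\]
Together with~\eqref{eq:three}, this yields $\E[\|K\|^2\|\cR\|_\op^2]\lesssim(r/\nu)\|\cE\|^2$.

For the other term we use $r+1$ columns. Among vectors $x$ with last entry one, $z^{(i)}$ minimizes $x^*G_{r+1}^{(i)}x$ and $z$ minimizes $x^*G_{r+1}^{(i)}x+\lambda_i(\omega_i^*x)^2$. Consequently $(\omega_i^*z)^2\le(\omega_i^*z^{(i)})^2$. The latter has mean $1+(\gamma_2^{(i)})^2\lesssim r/\nu$. Averaging over signs once more gives
\[
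 \E\|\cE-K\cA\|^2=\E\|\cE\Omega_{r+1}z\|^2\le\sum_i\|\cE v_i\|^2\,\E(\omega_i^*z)^2\lesssim\frac r\nu\|\cE\|^2 .
\]
As $\nu<r$, the same bound holds for $\E\|K\cA\|^2$.
\end{proof}

The last ingredient is a lower bound on $\gamma_1$. We obtain it by showing that a few additional singular values increase $S$ substantially.

\begin{lemma}\label{lem:lower}
We have $1+\gamma_1\gtrsim L_0$.
\end{lemma}
\begin{proof}
Let $t=t_{r-1/2}$ and $\bar\nu=\nu(r-1/2)\le\nu+1/2$. For a number $b\ge1$ to be chosen, append $N=\lceil2b\bar\nu\rceil+5$ copies of $b/t$ to the sequence $\{\lambda_i\}_i$, with new independent vectors $\omega_i$. We mark the resulting quantities with a tilde. The inequality
\[
 x_i(t)-x_i(t/b)\le(b-1)\,x_i(t)\big(1-x_i(t)\big)
\]
gives $\tilde d(t/b)\ge r-\frac12-(b-1)\bar\nu+N/2\ge r+2$. Hence $\tilde t_{r+2}\le t/b$.

Apply Lemma~\ref{lem:tails} with $\ell=r+1$, taking $a=1/2$ for the original spectrum and $a=1$ for the enlarged one. For $u\ge0$, we get
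\[
 \PP(\xi_{r+1}<e^{-u}t)\le e^{-u/4},\qquad \PP(\tilde\xi_{r+1}>e^ut/b)\le e^{-u/2}.
\]
In~\eqref{eq:xi}, each of the events $\|h\|^2\le4r$ and $\|h\|^2\ge r/2$ has probability at least $1/12$. So there are absolute constants $c_1,c_2>0$ such that
\[
 \PP(S>c_1r/t)\le1/4,\qquad \PP(\widetilde S<c_2br/t)\le1/4 .
\]
Choose $b=\max\{1,2c_1/c_2\}$. Then $\widetilde S-S\ge c_1r/t$ with probability at least $1/2$.

On the other hand, $0\le\widetilde S-S\le z^*(\widetilde G_{r+1}-G_{r+1})z$. Given the original $\omega_i$, the right-hand side has mean $(bN/t)\|z\|^2$. Therefore
\[
 \tfrac12\sqrt{c_1r/t}\le\E(\widetilde S-S)^{1/2}\le\sqrt{bN/t}\;\E\|z\|\le\sqrt{bN/t}\,(1+\gamma_1).
\]
Since $N\lesssim1+\nu$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:X}
We have $1+\gamma_1\asymp L$. If $\nu\ge22$, then also $1+\gamma_2\asymp L$. For every Hilbert--Schmidt operator $\cE:H_1\to H_2$, $q\in\{1,2\}$ and $u>0$,
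\[
 \big\|X(\cE)+\|\cE\|\big\|_{L^q}\lesssim(1+\gamma_q)\|\cE\|,\qquad
 \PP\big(X(\cE)+\|\cE\|>u\|\cE\|\big)\lesssim L_0/u .
\]
\end{theorem}
\begin{proof}
Since $L_0\gtrsim1$, the summand $\|\cE\|$ can be disregarded. If $\nu\ge22$, then $L\asymp L_0\asymp\sqrt{r/\nu}$. Lemmas~\ref{lem:large} and~\ref{lem:lower} give $L_0\lesssim1+\gamma_1\le1+\gamma_2\lesssim L_0$. The bounds on $X(\cE)$ follow from Lemma~\ref{lem:large} and Markov's inequality.

If $\nu<22$, then $\sqrt r\asymp L_0\lesssim1+\gamma_1\le1+\gamma_2$, and the bounds on $X(\cE)$ follow from Lemma~\ref{lem:small}. By~\eqref{eq:block}, $\|z\|^2\le\tau_{r+1}S$. Hence
\[
 1+\gamma_1\lesssim\E\|z\|\le J_1\le\sqrt{r+1}+\gamma_1\lesssim1+\gamma_1 .
\]
Finally, Lemma~\ref{lem:log} shows that $J_1\asymp L$ in this range of $\nu$.
\end{proof}

\begin{corollary}\label{cor:general}
Let $\cB:H_1\to H_2$ be any Hilbert--Schmidt operator, and let $\widehat\cB=P_{\cB\Omega}\cB$ be its randomized SVD. Then, for $u>0$,
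\[
 \E\|\hA-\widehat\cB\|\lesssim L\,\|\cA-\cB\|,\qquad \PP\big(\|\hA-\widehat\cB\|>u\|\cA-\cB\|\big)\lesssim L_0/u .
\]
\end{corollary}
\begin{proof}
With $\cE=\cA-\cB$ we have $\hA-\widehat\cB=(P-P')\cA+P'\cE$. Apply Lemma~\ref{lem:struct} and Theorem~\ref{thm:X}.
\end{proof}

\section{Finite-dimensional approximation}\label{sec:fd}

We return to the discretizations studied in~\cite{KPU}. Let $Z_m:\R^m\to H_2$ and $W_n:\R^n\to H_1$ have orthonormal columns, and set
\[
 \cA_{m,n}=Z_mZ_m^*\cA W_nW_n^*,\qquad \eps^2=\|\cA-\cA_{m,n}\|^2=\|\cA\|^2-\|\cA_{m,n}\|^2 .
\]
Applying the randomized SVD to the matrix $Z_m^*\cA W_n$ produces the operator $\hA_{m,n}=P_{Y'}\cA_{m,n}$, where $Y'$ has $r$ independent $\mathcal N(0,\cA_{m,n}\cA_{m,n}^*)$ columns. Such a sketch can be obtained by applying a fixed contraction to $Y$. The construction uses the well-known optimal transport map between Gaussian measures; see, e.g.,~\cite{BJL}.

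\begin{lemma}\label{lem:coupling}
There is a self-adjoint operator $\cC$ on $H_2$ with $0\preceq\cC\preceq\Id$ and $\range(\cC)\subset\range(Z_m)$ such that $\cC\cA\cA^*\cC=\cA_{m,n}\cA_{m,n}^*$.
\end{lemma}
\begin{proof}
Let $M_1=Z_mZ_m^*\cA\cA^*Z_mZ_m^*$ and $M_0=\cA_{m,n}\cA_{m,n}^*$, so that $0\preceq M_0\preceq M_1$. On the finite-dimensional space $\range(M_1)$, define
\[
 \cC=M_1^{-1/2}\big(M_1^{1/2}M_0M_1^{1/2}\big)^{1/2}M_1^{-1/2},
\]
and let $\cC$ vanish on the orthogonal complement. Then $\cC\cA\cA^*\cC=\cC M_1\cC=M_0$. The bound $\cC\preceq\Id$ follows from $M_1^{1/2}M_0M_1^{1/2}\preceq M_1^2$ and the operator monotonicity of the square root.
\end{proof}

For any $\cC$ with these properties, we couple the two methods by
\begin{equation}\label{eq:coupling}
 Y'=\cC Y,\qquad P'=P_{Y'},\qquad \hA_{m,n}=P'\cA_{m,n}.
\end{equation}
This coupling is admissible in~\cite[Theorem~6]{KPU}. There, each column $y$ of $Y$ is coupled with a vector $\bar y\sim\mathcal N(0,\cA W_nW_n^*\cA^*)$, and the discrete sketch has the columns $Z_mZ_m^*\bar y$. It suffices to draw $\bar y$ from its conditional law given $Z_mZ_m^*\bar y=\cC y$.

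Let $\cD=(\Id-\cC^2)^{1/2}$. Then $\|\cD\cA\|=\eps$, and we set
\[
 X:=X(\cD\cA)=\big(\|\cD\hA\|^2+\|\cD P\|^2\|\cR\|_\op^2\big)^{1/2}.
\]
Because $(\Id-\cC)^2\preceq\Id-\cC\preceq\cD^2$, we have $X((\Id-\cC)\cA)\le X$. Lemma~\ref{lem:struct} therefore gives
\begin{equation}\label{eq:structC}
 \|(P-P')\cA\|^2=\|(\Id-P')\hA\|^2+\|P'\cR\|^2\le X^2 .
\end{equation}

\subsection{Approximation error}

The next theorem compares the two errors for each realization of the sketch.

\begin{theorem}\label{thm:error}
Under the coupling~\eqref{eq:coupling}, almost surely
\begin{equation}\label{eq:identity}
 \|\cA-\hA_{m,n}\|^2=\eps^2+\|\cA-\hA\|^2-\Delta^2 ,
\end{equation}
where $\Delta\ge0$ satisfies $\E\Delta\lesssim L\eps$ and $\|\Delta\|_{L^2}\lesssim(1+\gamma_2)\eps$. In particular, with an absolute constant $c$,
\begin{equation}\label{eq:twosided}
 -c\,(1+\gamma_2^2)\,\eps^2\le\E\|\cA-\hA_{m,n}\|^2-\E\|\cA-\hA\|^2\le\eps^2 .
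\end{equation}
\end{theorem}
\begin{proof}
Compression is an orthogonal projection in the space of Hilbert--Schmidt operators, and it fixes $\hA_{m,n}$. As in~\cite[Lemma~3]{KPU}, it follows that $\|\cA-\hA_{m,n}\|^2=\eps^2+\|(\Id-P')\cA_{m,n}\|^2$. By Lemma~\ref{lem:coupling} and $P'\cC P=\cC P$,
\[
 \|(\Id-P')\cA_{m,n}\|^2=\|(\Id-P')\cC\cA\|^2=\|(\Id-P')\cC\cR\|^2=\|\cR\|^2-\|\cD\cR\|^2-\|P'\cC\cR\|^2 .
\]
This is~\eqref{eq:identity} with
\begin{equation}\label{eq:Delta}
 \Delta^2=\|\cD\cR\|^2+\|P'\cC\cR\|^2 .
\end{equation}
For the first term, $\|\cD\cR\|\le\eps+\|\cD\hA\|$. For the second, observe that
\[
 \|P'\cC(\Id-P)\|^2=\|P'\cC\|^2-\|\cC P\|^2\le r-\|\cC P\|^2=\|\cD P\|^2 ,
\]
so that $\|P'\cC\cR\|\le\|\cD P\|\|\cR\|_\op$. Hence $\Delta\le\eps+X$, and Theorem~\ref{thm:X} applies.
\end{proof}

By~\eqref{eq:identity}, every moment or tail bound for $\|\cA-\hA\|$ carries over to the discretized method. Inserting the bounds of~\cite[Theorem~2]{KPU} recovers both parts of~\cite[Theorem~4]{KPU}. As a statement about distributions, the upper bound is a form of the monotonicity of the error in the singular values, an idea used in~\cite{WC}. The lower bound says that discretization cannot reduce the error by much.

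\subsection{Convergence}

Let $\cW_q(\hA,\hA_{m,n})$ be the Wasserstein-$q$ distance between the laws of the two outputs, that is, the infimum of $(\E\|\hA-\hA_{m,n}\|^q)^{1/q}$ over all couplings.

\begin{theorem}\label{thm:conv}
For all $m,n$ and all $Z_m,W_n$ with orthonormal columns,
\[
 \cW_1(\hA,\hA_{m,n})\lesssim\sqrt r\,\log\big(1+\nu^{-1/2}\big)\,\eps,\qquad
 \cW_2(\hA,\hA_{m,n})\lesssim(1+\gamma_2)\,\eps .
\]
Both bounds are achieved by the coupling~\eqref{eq:coupling}. For all $u>0$, this coupling also satisfies
\[
 \PP\big(\|\hA-\hA_{m,n}\|>u\eps\big)\lesssim\frac1u\sqrt{\frac{r}{1+\nu}}\le\frac{\sqrt r}{u}.
\]
\end{theorem}
\begin{proof}
We have $\hA-\hA_{m,n}=(P-P')\cA+P'(\cA-\cA_{m,n})$. By~\eqref{eq:structC}, the norm of this operator is at most $X+\eps$. Now use Theorem~\ref{thm:X}.
\end{proof}

\begin{remark}\label{rem:rank}
The bounds in terms of $L$ and $L_0$ remain true if $\rank\cA=r+1$. To see this, add a singular value to $\cA$ and let it tend to zero. Then $\nu$ converges and $X(\cE)$ converges almost surely, so the bounds on $X(\cE)$ pass to the limit by Fatou's lemma. The deterministic arguments only require $\rank Y=r$. If $\rank\cA\le r$, both methods reproduce their inputs almost surely, and the distance between the outputs equals $\eps$.
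\end{remark}

\subsection{Optimality}

We now show that the constants in Theorems~\ref{thm:error} and~\ref{thm:conv} have the right size for each individual operator of infinite rank, even for arbitrarily fine discretizations.

\begin{theorem}\label{thm:opt}
Let $\cA$ have infinite rank. Let $Z_n$ and $W_n$ contain its first $n$ left and right singular vectors, and put $\eps_n=\|\cA-\cA_{n,n}\|$. Then
\begin{gather*}
 \liminf_{n\to\infty}\frac{\cW_1(\hA,\hA_{n,n})}{\eps_n}\ge\sqrt{\frac2\pi}\,\gamma_1,\qquad
 \liminf_{n\to\infty}\frac{\cW_2(\hA,\hA_{n,n})}{\eps_n}\ge\gamma_2,\\
 \liminf_{n\to\infty}\frac{\E\|\cA-\hA\|^2-\E\|\cA-\hA_{n,n}\|^2}{\eps_n^2}\ge\gamma_2^2 .
\end{gather*}
Consequently, the smallest constant $C$ for which~\eqref{eq:oldconv} holds for all compressions of $\cA$ satisfies
\[
 1+C\asymp\sqrt r\,\log\big(1+\nu^{-1/2}\big).
\]
\end{theorem}
\begin{proof}
Let $\cE_n=(\cA-\cA_{n,n})/\eps_n$, $\Psi_n=\cE_n\Omega$ and $F=Y^\dagger\cA$. The range of $\hA_{n,n}$ lies in $\range(Z_n)$. Under any coupling, we therefore have
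\begin{equation}\label{eq:low1}
 \|\hA-\hA_{n,n}\|\ge\|(\Id-Z_nZ_n^*)\hA\|=\eps_n\|\Psi_nF\| .
\end{equation}
In Theorem~\ref{thm:error} we may take $\cC=Z_nZ_n^*$. Then~\eqref{eq:Delta} gives
\begin{equation}\label{eq:low2}
 \Delta\ge\eps_n\|\cE_n-\Psi_nF\| .
\end{equation}

The operator $F_n=(\cA_{n,n}\Omega)^\dagger\cA$ is independent of $\Psi_n$, and $\|F_n-F\|\to0$ almost surely. Since $\E\|\Psi_n\|^2=r$, we have $\|\Psi_n(F-F_n)\|\to0$ in probability. Given $F_n$, the element $\Psi_nF_n$ is centered Gaussian with second moment $\|F_n\|^2$, and $\cE_n-\Psi_nF_n$ has second moment $1+\|F_n\|^2$.

Fix $b>0$ and let $\chi_n$ and $\chi$ be the indicators of $\{\|F_n\|<b\}$ and $\{\|F\|<b\}$. By~\eqref{eq:G1}, the variables $\chi_n\|\Psi_nF_n\|$ are bounded in $L^4$. The positive part of $\chi_n\|\Psi_nF_n\|-\|\Psi_nF\|$ thus tends to zero in $L^2$. With $c_1=\sqrt{2/\pi}$ and $c_2=1$, it follows from~\eqref{eq:G1} and Fatou's lemma that
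\[
 \liminf_n\E\|\Psi_nF\|^q\ge c_q\liminf_n\E\big[\chi_n\|F_n\|^q\big]\ge c_q\,\E\big[\chi\|F\|^q\big].
\]
Letting $b\to\infty$ and using~\eqref{eq:low1} proves the first two claims. The same argument gives $\liminf_n\E\|\cE_n-\Psi_nF\|^2\ge1+\gamma_2^2$. With~\eqref{eq:low2} and~\eqref{eq:identity}, this proves the third claim. Finally, $\gamma_1\lesssim C\lesssim L$ by the first claim and Theorem~\ref{thm:conv}, and $1+\gamma_1\asymp L$ by Theorem~\ref{thm:X}.
\end{proof}

\section{Nystr\"om approximation in Hilbert spaces}\label{sec:nys}

Let $\cT$ be a self-adjoint positive semi-definite trace class operator of rank at least $r+2$. We set $\cA=\cT^{1/2}$ and use the quantities defined above for this operator. The Nystr\"om approximations considered in~\cite{KPU} are
\[
 \hT=\cA P\cA,\qquad \hT_n=\cT W_n\Gamma\,(\Gamma^*W_n^*\cT W_n\Gamma)^\dagger(\cT W_n\Gamma)^*=\cA P_{\cA W_n\Gamma}\cA ,
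\]
where $\Gamma\in\R^{n\times r}$ is a standard Gaussian matrix; for the last identity, see~\cite{GM}. The discretization error is measured by $\delta_n=\tr\cT-\tr(W_n^*\cT W_n)$.

Theorem~9 in~\cite{KPU} states a bound $C\delta_n$ for the expected Hilbert--Schmidt distance between $\hT$ and $\hT_n$, with an unspecified constant. We prove a bound in the stronger trace norm and identify its constant. Since $\delta_n$ corresponds to $\eps^2$, this requires a cancellation of first-order terms, which the coupling~\eqref{eq:coupling} provides.

\begin{theorem}\label{thm:nys}
There is a coupling under which $\|\cT-\hT_n\|_\Tr\le\delta_n+\|\cT-\hT\|_\Tr$ almost surely and, for all $u>0$,
\[
 \E\|\hT-\hT_n\|_\Tr\lesssim(1+\gamma_2^2)\,\delta_n,\qquad \PP\big(\|\hT-\hT_n\|_\Tr>u^2\delta_n\big)\lesssim L_0/u .
\]
Here $1+\gamma_2^2\asymp r/\nu$ if $\nu\ge22$. If $\cT$ has infinite rank and $W_n$ contains its first $n$ eigenvectors, then $\liminf_n\E\|\hT-\hT_n\|_\Tr/\delta_n\ge\gamma_2^2$ for any choice of couplings.
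\end{theorem}
\begin{proof}
Choose $Z_m$ with $\range(\cA W_n)\subset\range(Z_m)$. Then $\cA_{m,n}=\cA W_nW_n^*$ and $\eps^2=\delta_n$. Under~\eqref{eq:coupling}, we may take $\hT_n=\cA P'\cA$. The almost sure bound follows from Theorem~\ref{thm:error}, because
\begin{equation}\label{eq:gram}
 \|\cT-\hT\|_\Tr=\|\cA-\hA\|^2,\qquad \|\cT-\hT_n\|_\Tr=\|(\Id-P')\cA\|^2\le\|\cA-\hA_{m,n}\|^2 .
\end{equation}
Inserting $\cA=\hA+\cR$ into $\hT-\hT_n=\cA^*(P-P')\cA$ gives
\[
 \hT-\hT_n=\hA^*(\Id-P')\hA-\cR^*P'\cR-\hA^*P'\cR-\cR^*P'\hA .
\]
By~\eqref{eq:structC}, the trace norms of the first two terms add up to at most $X^2$. For the mixed terms, we use $\hA^*\cR=0$ and $(\Id-P')\cC\hA=0$ to write
\[
 \hA^*P'\cR=-\hA^*(\Id-\cC)(\Id-P')\cR=-\hA^*(\Id-\cC)\cR+\hA^*(\Id-\cC)P'\cR .
\]
Since $(\Id-\cC)^2\preceq\Id-\cC\preceq\cD^2$, the trace norm of this operator is at most
\[
 \|\cD\hA\|\|\cD\cR\|+\|\cD\hA\|\|P'\cR\|\le X(\eps+X)+X^2 .
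\]
Altogether $\|\hT-\hT_n\|_\Tr\le5(X+\eps)^2$, and Theorem~\ref{thm:X} yields the upper bounds.

If $W_n$ contains the first $n$ eigenvectors, then~\eqref{eq:gram} holds with equality for $Z_m=W_n$. Under any coupling,
\[
 \E\|\hT-\hT_n\|_\Tr\ge\E\tr\hT_n-\E\tr\hT=\E\|\cA-\hA\|^2-\E\|\cA-\hA_{n,n}\|^2 .
\]
The lower bound now follows from Theorem~\ref{thm:opt}.
\end{proof}

\section{Examples}\label{sec:ex}

We compare $L$ with the constant $r\|\cA\|/\sigma_{r+2}$ obtained from the proof in~\cite{KPU}. In the table and its derivation, $r\to\infty$ and implied constants may depend on the operator.

Note that $\nu=t_rd'(t_r)$ and $td'(t)\asymp\sum_i\min\{\lambda_it,(\lambda_it)^{-1}\}$. If $\sigma_i\asymp i^{-\alpha}$ with $\alpha>1/2$, comparison with an integral gives $d(t)\asymp td'(t)\asymp t^{1/(2\alpha)}$. If $\sigma_i\asymp\exp(-c\,i^{1/D})$ with $c>0$ and $D\ge1$, it gives $d(t)\asymp(\log t)^D$ and $td'(t)\asymp(\log t)^{D-1}$. We arrive at the following orders.
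\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 \sigma_i & \nu & r\|\cA\|/\sigma_{r+2} & L\\ \hline
 i^{-\alpha} & r & r^{1+\alpha} & 1\\
 \exp(-c\,i^{1/D}) & r^{1-1/D} & r\exp(c\,r^{1/D}) & r^{1/(2D)}\\
 \exp(-c\,i) & 1 & r\exp(c\,r) & \sqrt r
\end{array}
\]
In the first row, and in the second with $D>1$, we have $\nu\to\infty$. There $L$ is also the order of the Wasserstein-$2$ constant, and $L^2$ is the order of the constants in~\eqref{eq:twosided} and Theorem~\ref{thm:nys}.

For a general operator, $L$ can be much larger than $\sqrt r$ only if there is a large gap between $\sigma_r$ and $\sigma_{r+1}$. Indeed, if $\nu<1/8$, then $\lambda_rt_r>1\ge\lambda_{r+1}t_r$; see the proof of Lemma~\ref{lem:log}. Hence $4\nu\ge(\lambda_rt_r)^{-1}+\lambda_{r+1}t_r\ge2\sigma_{r+1}/\sigma_r$. It follows that, for every spectrum and with an absolute constant,
\[
 L\lesssim\sqrt r\,\log(e\,\sigma_r/\sigma_{r+1}).
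\]

\section{Conclusions}

We have determined, up to absolute constants, how strongly the randomized SVD amplifies a discretization error. The factor is $\sqrt r\log(1+\nu^{-1/2})$, and it depends on how densely the singular values are spaced near the scale resolved by $r$ samples. It does not grow merely because these singular values are small. A single coupling gives this convergence bound, a two-sided comparison of the approximation errors, and trace norm convergence of the Nystr\"om approximation.

We have not tried to optimize the absolute constants. The Wasserstein-$2$ constant is characterized through $\gamma_2$ for every operator of infinite rank, but we have evaluated $\gamma_2$ explicitly only for $\nu\ge22$. Our proofs rely on Gaussian integration by parts and rotation invariance, so an extension to the sub-Gaussian sketches of~\cite{LW} would need other tools.

\appendix

\section{Inverses of Gaussian Gram matrices}\label{app}

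This appendix proves the two auxiliary estimates used in Section~\ref{sec:pert}. The first controls the tails of the quadratic form $\xi_\ell$ from~\eqref{eq:xi}.

\begin{lemma}\label{lem:tails}
Let $1\le\ell\le r+1$, $a>0$ and $u\ge0$. Then
\begin{align*}
 \PP(\xi_\ell>e^ut_{\ell+a})&\le e^{-au/2}\qquad\text{if }\ell+a<\rank\cA,\\
 \PP(\xi_\ell<e^{-u}t_{\ell-1-a})&\le e^{-au/2}\qquad\text{if }a<\ell-1 .
\end{align*}
\end{lemma}
\begin{proof}
Write $M=G_\ell^{-1}$, $\xi=h^*Mh$, $U=\log\xi$ and $x_i=x_i(\xi)$. Put
\[
 b_i=\omega_i^*M\omega_i,\qquad c_i=\omega_i^*Mh,\qquad \pi_i=\lambda_ic_i^2/\xi .
\]
Then $\sum_i\lambda_ib_i=\ell$ and $\sum_i\pi_i=1$. The derivation $\partial_i=h\cdot\nabla_{\omega_i}-\omega_i\cdot\nabla_h$ generates rotations of the pair $(\omega_i,h)$, which preserve the Gaussian measure. From $\partial_iG_\ell=\lambda_i(h\omega_i^*+\omega_ih^*)$ we compute
\[
 \partial_i\xi=-2c_i(1+\lambda_i\xi),\qquad \partial_ic_i=\xi-b_i(1+\lambda_i\xi)-\lambda_ic_i^2 .
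\]
For $\psi\in C_c^\infty(\R)$, this gives
\[
 \partial_i\Big[\frac{\lambda_ic_i\,\psi(U)}{1+\lambda_i\xi}\Big]=(x_i-\lambda_ib_i+x_i\pi_i)\,\psi(U)-2\pi_i\psi'(U).
\]
Given the $\omega_j$ with $j\ne i$, the function in brackets is smooth, and it and its derivatives grow at most polynomially. The right-hand side therefore has mean zero. The sum over $i$ of its absolute values is bounded, so we may sum the expectations and obtain
\[
 \E\big[(\ell-d(e^U)-\eta)\,\psi(U)+2\psi'(U)\big]=0,\qquad \eta=\sum_ix_i\pi_i\in[0,1].
\]
Let $B(s)=\ell-d(e^s)-\E[\eta\mid U=s]$, with a version of the conditional expectation that takes values in $[0,1]$. We have shown that the law $f$ of $U$ solves $2f'=Bf$ in the sense of distributions. As $B$ is locally bounded, $f'$ is a locally finite measure. So $f$ is a locally bounded function, and by the equation it is locally Lipschitz. It follows that
\[
 f(s+u)=f(s)\exp\Big(\frac12\int_s^{s+u}B\Big).
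\]
For $s\ge\log t_{\ell+a}$ we have $B(s)\le-a$, and hence $f(s+u)\le e^{-au/2}f(s)$. Integrating over these $s$ proves the first bound. The second follows in the same way from $B(s)\ge a$ for $s\le\log t_{\ell-1-a}$.
\end{proof}

The second estimate is responsible for the logarithm in $L$.

\begin{lemma}\label{lem:log}
We have $J_1=\E(\tau_{r+1}S)^{1/2}\asymp\sqrt r\,\big(1+\log(1+1/\nu)\big)$.
\end{lemma}
\begin{proof}
All $O(1)$ terms below are bounded by absolute constants. We first show that $\log\xi_\ell$ is integrable and
\begin{equation}\label{eq:logxi}
 \E\log\xi_\ell=\log t_{\ell-1/2}+O(1),\qquad \ell\in\{r,r+1\}.
\end{equation}

Call an integer $j$ with $1\le j<\rank\cA$ a \emph{gap} if $\nu(j)<1/8$. At a gap, $\sum_i\min\{x_i,1-x_i\}<1/4$ for $t=t_j$. Hence exactly $j$ of the numbers $x_i(t_j)$ exceed $1/2$, and
\[
 \sum_{i\le j}\big(1-x_i(t_j)\big)=\sum_{i>j}x_i(t_j)<1/8 .
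\]
By monotonicity of the $x_i$, it follows that $\sum_{i\le j}(1-x_i(t_{j-1/2}))<5/8$ and $\sum_{i>j}x_i(t_{j+1/2})<5/8$. Using $\lambda_it=x_i/(1-x_i)$, we conclude that
\begin{equation}\label{eq:gap}
 \sum_{i\le j}\lambda_i^{-1}\le\frac53\,t_{j-1/2},\qquad \sum_{i>j}\lambda_i\le\frac{5}{3\,t_{j+1/2}} .
\end{equation}
The second inequality also holds for $j=0$, since $\sum_ix_i(t_{1/2})=1/2$.

Consider the upper bound in~\eqref{eq:logxi}. If $\ell$ is not a gap, Lemma~\ref{lem:tails} with $a=1/2$ gives $\E\log\xi_\ell\le\log t_{\ell+1/2}+4$, and~\eqref{eq:tratio} gives $t_{\ell+1/2}\lesssim t_{\ell-1/2}$. If $\ell$ is a gap, let $\Gamma=[\omega_1,\dots,\omega_\ell]$ and $c=\Gamma^{-1}h$. Discarding the terms with $i>\ell$ in $G_\ell$ shows that $\xi_\ell\le\sum_{i\le\ell}c_i^2/\lambda_i$. The law of $c$ is rotation invariant. By the argument for~\eqref{eq:xi}, $\|c\|^2$ has the law of $\|h\|^2/g^2$ with an independent standard normal $g$. So $c$ has the law of $h/|g|$, and
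\[
 \E\log\xi_\ell\le\log\sum_{i\le\ell}\lambda_i^{-1}-\E\log g^2\le\log t_{\ell-1/2}+O(1).
\]

For the lower bound, let $j=\ell-1$. If $j\ge1$ is not a gap, Lemma~\ref{lem:tails} gives $\E\log\xi_\ell\ge\log t_{j-1/2}-4$, and~\eqref{eq:tratio} applies again. Otherwise, choose a unit vector $v\in\R^\ell$ that is orthogonal to $\omega_1,\dots,\omega_j$ and depends only on them. Then $\xi_\ell\ge(v^*h)^2/(v^*G_\ell v)$ and $\E\,v^*G_\ell v=\sum_{i>j}\lambda_i$. By Jensen's inequality and~\eqref{eq:gap},
\[
 \E\log\xi_\ell\ge\E\log g^2-\log\sum_{i>j}\lambda_i\ge\log t_{\ell-1/2}-O(1).
\]
In each case, the corresponding tail of $\log\xi_\ell$ is dominated by that of an integrable variable. This proves~\eqref{eq:logxi}.

Next, let $\mu_1\ge\dots\ge\mu_{r+1}$ be the eigenvalues of $G_{r+1}^{-1}/\tau_{r+1}$, and let $\rho=\sum_j\mu_j(1-\mu_j)\in(0,1)$. We use rotation invariance with $\theta=h/\|h\|$. Since $\E\|h\|^{-1}\asymp r^{-1/2}$ and $x^{-1/2}=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}e^{-sx/2}\,\mathrm ds$,
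\[
 J_1\asymp\sqrt r\;\E\Big(\sum_j\mu_jh_j^2\Big)^{-1/2}\asymp\sqrt r\;\E\int_0^\infty s^{-1/2}\prod_j(1+s\mu_j)^{-1/2}\,\mathrm ds .
\]
From $\sum_j\mu_j=1$ and $1-\mu_1\le\rho$ we get
\[
 1+s+\rho s^2/2\le\prod_j(1+s\mu_j)\le(1+s)e^{\rho s}.
\]
Splitting the integral at $s=1$ and $s=1/\rho$ then shows that
\begin{equation}\label{eq:Jrho}
 J_1\asymp\sqrt r\,\big(1+\E\log(1/\rho)\big).
\end{equation}

By~\eqref{eq:block} and rotation invariance, $\tau_r/\tau_{r+1}$ has the law of $\sum_j\mu_j(1-\mu_j)h_j^2\big/\sum_j\mu_jh_j^2$. We apply~\eqref{eq:G2} to the numerator and the denominator, and also to $\xi_\ell$, whose conditional mean given $G_\ell$ is $\tau_\ell$. Together with~\eqref{eq:logxi}, this gives
\[
 \E\log\frac1\rho=\E\log\frac{\tau_{r+1}}{\tau_r}+O(1)=\E\log\xi_{r+1}-\E\log\xi_r+O(1)=\log\frac{t_{r+1/2}}{t_{r-1/2}}+O(1).
\]
Since $\log(1/\rho)\ge0$, the claim follows from~\eqref{eq:Jrho} and~\eqref{eq:tratio}.
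\end{proof}

\end{document}
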